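# Arc Spaces and the Bayesian Generalization Error at the Zero Function for Three Layered tanh Networks of All but Finitely Many Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity and the Bayesian generalization error of a layered neural network are governed by the maximum pole $-\lambda$ of its zeta function. For the three layered tanh network, exact values have been known for one input unit or very few hidden units, and otherwise only bounds. We consider $N$ inputs, $H$ hidden units and $M$ outputs, without biases and with true function zero. We give an explicit formula for $\lambda$ and prove it for all but finitely many triples $(N,H,M)$. In particular it holds for every width when $N\le\sqrt3M$, and for every width and every number of outputs when $N\ge200$. The proof counts arcs and uses the symmetry among hidden units in place of an explicit desingularization.

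**Key Words** Stochastic complexity, layered neural networks, Vandermonde matrix type singularities, log canonical threshold, arc spaces

## 1 Introduction

A neural network with redundant hidden units has a degenerate Fisher matrix. Its Bayesian generalization error from $n$ samples is asymptotically $\lambda/n$, where $\lambda$ is an invariant of the singularities of the Kullback distance [2]. Model selection and the calibration of Monte Carlo estimates require the value of $\lambda$.

Aoyagi and Watanabe [1] found $\lambda$ for the tanh network with one input, one output and true function zero, by a recursive blowing-up. With more inputs and outputs one meets the Vandermonde matrix type singularities. Aoyagi computed their thresholds for one input [4] and for at most three hidden units [5, 6]. For general sizes there are upper bounds [3, 5, 7], and the dependence of $\lambda$ on the size is described as unknown in [8]. What is missing is a matching lower bound. It must exclude every way in which the weight vectors could gain volume by gathering near an algebraic subvariety.

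We prove such a bound for the zero function, outside an explicit finite set of sizes. The result covers networks whose three dimensions grow together. For example, when $M=N\ge2$,

$$\lambda=\frac{NH}2-\frac13\Big\lfloor\frac{H^2}4\Big\rfloor\quad(H\le2N),\qquad \lambda=\frac{N(H+2N)}6\quad\Big(2N\le H\le N\tbinom{N+2}2\Big).$$

We do not settle the remaining finite set, which lies in the range $\sqrt3M<N<200$, and we do not compute the order of the pole.

The idea is to reveal the hidden units one at a time. A space of $j$ polynomials is controlled by $j$ units, so every later unit must satisfy the equations found in that space. We apply this to a flag of spaces defined by vanishing orders at the first $N$ units. We use Mustață's theorem [10] and degeneration to monomials as in de Fernex, Ein and Mustață [11]. Thresholds of related determinants occur in Berman's Gibbs stability [12].

Section 2 recalls Bayesian learning theory and Section 3 introduces arcs. Section 4 states and proves the formula.

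## 2 Bayesian learning theory

Let $p(x|w)$ be a model containing the true density $p(x|w_0)$, and let $\psi$ be a smooth prior with compact support. Put

$$K(w)=\int p(x|w_0)\log\frac{p(x|w_0)}{p(x|w)}dx,\qquad J(z)=\int K(w)^z\psi(w)dw.$$

If $-\lambda$ is the maximum pole of $J$ and $\ell$ is its order, the average stochastic complexity and generalization error satisfy [2]

$$F(n)=\lambda\log n-(\ell-1)\log\log n+O(1),\qquad G(n)=\lambda/n+o(1/n).$$

The prior volume of $\{K\le\varepsilon^2\}$ is $\varepsilon^{2\lambda}$, up to constant and logarithmic factors.

## 3 Resolution of singularities and arcs

**Theorem 1** Suppose that $K$ is comparable to a sum of squares of real polynomials. Let $c(L)$ be the codimension of their common zero set over $\mathbb C[t]/(t^L)$. Then $2\lambda\ge\min_{L\ge1}c(L)/L$.

Indeed, the minimum is the complex log canonical threshold [10]. On a resolution defined over $\mathbb R$, this threshold is a minimum over all divisors, while only divisors with real points contribute to $2\lambda$.

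Let $\Omega\supset\mathbb C$ be algebraically closed and $\mathcal O=\Omega[[t]]$. For a tuple $p$ of power series and a subfield $F$, take the number of coefficients of $p$ below order $n$ and subtract their transcendence degree over $F$. The supremum over $n$ is written $\operatorname{cd}(p|F)$; we omit $F=\mathbb C$. When finite, it is the codimension of the *locus* of $p$, its Zariski closure over $\bar F$. We have $\operatorname{cd}(p,p')=\operatorname{cd}p+\operatorname{cd}(p'|p)$. Derivations of $\Omega$ act on coefficients, and the vectors $\delta p$ with $\delta F=0$ form the tangent space of the locus.

For a finite set $B$ of exponents put $\kappa(B)=\max_i\sum_{\alpha\in B}\alpha_i$.

**Lemma 1** Let $Z\subset\mathcal O^N$ be a locus of codimension $d$. For $\alpha\in B$ let $f_\alpha$ be a polynomial over $\Omega((t))$ with $f_\alpha(Z)\subset\mathcal O$. Give positive weights to coordinates $\zeta$ over $\mathcal O$. Assume one of the following:

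* $\zeta$ are formal coordinates centered at a point of $Z$, and the part of lowest weight of each $f_\alpha$ is $t^{-e_\alpha}\zeta^\alpha$;
* $\zeta$ are linear coordinates, and the part of highest weight of each $f_\alpha$ is $t^{-e_\alpha}\zeta^\alpha$.

Then $\sum e_\alpha\le\kappa(B)d$.

*Proof* Work modulo a high power of $t$, and give all coefficients of $\zeta_i(t)$ the weight of $\zeta_i$. Passing to the initial ideal preserves dimension. So the set on which all $t^{-e_\alpha}\zeta^\alpha$ are integral has codimension at most $d$. It is a union of sets $\{\operatorname{ord}\zeta_i\ge u_i\}$ with $u\ge0$ and $\langle u,\alpha\rangle\ge e_\alpha$. One of these has $\sum u_i\le d$. Sum over $\alpha$. Q.E.D.

We also use Hopf's lemma [13]: nonzero finite dimensional $\Omega$-subspaces $A,B$ of a field extension satisfy $\dim AB\ge\dim A+\dim B-1$.

## 4 The learning curve of a three layered neural network

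Consider

$$f(x,w)=\sum_{h=1}^Ha_h\tanh(b_h\cdot x),\qquad a_h\in\mathbb R^M,\quad b_h\in\mathbb R^N,$$

with standard Gaussian output noise and true function zero. Assume that the input density has compact support and is positive on an open set, and that $\psi(0)>0$. By the standard reduction [1, 4, 5], for every large $m_0$,

$$K(w)\asymp\sum_{|\alpha|\text{ odd},\ |\alpha|\le m_0}\Big\|\sum_ha_hb_h^\alpha\Big\|^2.$$

Let $D_m=\binom{N+m-1}m$. For odd $k$, summing over odd $m\le k$, put

$$F_k=\sum D_m,\qquad \kappa_k=\frac1N\sum mD_m,$$

$$\Lambda_{k,r}(H)=MF_k+\frac{N(H-M\kappa_k)}k-\frac{2r(H-M\kappa_k+N-r)}{k(k+2)}.$$

Note that $\Lambda_{k,N}=\Lambda_{k+2,0}$.

**Main Theorem** Let $N\ge2$, and assume one of the following:

1. $H\le M+N$;
2. $N\le\sqrt3M$;
3. $N\ge200$;
4. $H\ge M\kappa_k$ for some odd $k\ge3N/M+6$.

Then

$$\boxed{\ \lambda=\frac12\min\big\{MH,\ \Lambda_{k,r}(H)\ :\ k\text{ odd},\ 0\le r\le\min(N,H)\big\}.\ }$$

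For $N=1$ the same formula is the result of [1, 4]. Hence only finitely many triples are not covered. The terms with $r=0$ are the counting bounds of [3, 5, 7]. The quadratic term in $r$ is the effect known from reduced rank regression [9], and it recurs at every degree $k$.

### Proof of Main Theorem: Part 1 (upper bound)

Taking all $|a_h|\le\varepsilon$ gives $2\lambda\le MH$.

Next let $b_1,\dots,b_r$ be well-conditioned vectors of size $\varepsilon^{1/(k+2)}$. Let the other $b_h$ have at most that size and lie within $\varepsilon^{1/k}$ of their span. The volume exponent of this set is

$$\frac{r(H+N-r)}{k+2}+\frac{(H-r)(N-r)}k.$$

After a rotation, $|b_h^\alpha|\lesssim\varepsilon^{\langle\omega,\alpha\rangle}$, where $\omega$ has $r$ entries $1/(k+2)$ and $N-r$ entries $1/k$. Monomials of degree at least $k+2$ are $O(\varepsilon)$. For each output, every other monomial restricts $a$ to a symmetric slab of width $\gtrsim\varepsilon^{1-\langle\omega,\alpha\rangle}$. By the pigeonhole principle, the volume of the intersection is at least a constant times the product of these powers. This adds $M(F_k-\kappa_k\sum\omega_i)$ to the exponent, and the total is $\Lambda_{k,r}(H)$.

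### Proof of Main Theorem: Part 2 (lower bound)

We bound $c(L)/L$ in six steps.

### 4.1 Step 1: exchangeable hidden units

Let $R$ be the module of odd polynomials over $\mathcal O$ of degree at most $m_0$. Take $m_0$ larger than all degrees used below. Take it also so large that degree $m_0/3$ suffices to produce all values of odd polynomials at any $H$ arcs. This is possible because each squared coordinate satisfies a monic equation of degree $H$ on them.

The equations $\sum_ha_hb_h^\alpha\equiv0$ for $a$ and the equations $\xi(b_h)\equiv0$ for $\xi\in R^M$ have transposed matrices. So $c(L)$ is the least value of $\operatorname{cd}(\xi,b)$ subject to $\xi(b_h)\equiv0\pmod{t^L}$.

Fix $\xi$ from a minimizer. Let $S$ be a component of $\{b\in\mathcal O^N:\xi(b)\equiv0\}$ of least codimension $s$, and let $p_1,p_2,\dots$ be independent generic points of $S$. Then $c(L)=L\Phi(H)$, where

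$$\Phi(X)=(\operatorname{cd}\xi+Xs)/L.$$

This function is affine and $\Phi(0)\ge0$. For an integer $X\le H$, a lower bound proved for $X$ hidden units also bounds $\Phi(X)$.

Let $\Omega_h$ be the algebraic closure of the field generated by $\xi,p_1,\dots,p_h$, and take $\Omega=\bigcup\Omega_h$. Permutations of the $p_h$ extend to automorphisms over $\Omega_0$. Therefore $s_h=\operatorname{cd}(p_h|p_1,\dots,p_{h-1})$ is nondecreasing and at most $s$.

Let $p_\infty$ be generic in $S$ over $\Omega$, and put $v(f)=\operatorname{ord}f(p_\infty)$. By specialization, $\operatorname{ord}f(p_h)\ge v(f)$. For a space $V$ of polynomials over $\Omega((t))$ put $\mathcal L(V)=\{f\in V:v(f)\ge0\}$.

**(a)** If $V$ has dimension $n$ and is defined over $\Omega_h$, evaluation at $p_{h+1},\dots,p_{h+n}$ maps $\mathcal L(V)$ isomorphically onto $\mathcal O^n$.

Indeed, the residues modulo $t$ of a lattice basis over $\Omega_h[[t]]$ are linearly independent functions on $S$. Their matrix at independent generic points is invertible.

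By (a), there is a sequence $e_1\le e_2\le\cdots$ such that evaluation of $R$ at any $j$ of the points has elementary divisors $t^{e_1},\dots,t^{e_j}$. Put $\chi_j=\sum_{l\le j}(L-e_l)_+$. Computing $\operatorname{cd}(\xi,p_1,\dots,p_j)$ in both orders gives

$$\operatorname{cd}\xi+js\ge s_1+\dots+s_j+M\chi_j.\tag1$$

**(b)** To prove $c(L)\ge L\Lambda$ for all $L$, where $\Lambda\le MH$, we may assume $e_H\ge L$.

Indeed, if $e_H<L$, the same points give $c(L-1)\le c(L)-MH$ by (1). Then $L$ is not the least counterexample.

We now separate the linear part. Choose an $\mathcal O$-basis $l_1,\dots,l_N$ of linear forms, defined over the field of $p_1,\dots,p_N$, with $l_j(p_i)=0$ for $i<j$. Put $\omega_j=\operatorname{ord}l_j(p_j)$ and $y_j=t^{-\omega_j}l_j$. The order of $p_1\wedge\dots\wedge p_{j-1}\wedge p_h$ is the same for all $h\ge j$. Hence $\operatorname{ord}l_i(p_h)\ge\omega_j$ for $i\ge j$. So $\omega_1\le\dots\le\omega_N$, all $y_j(p_h)$ are integral, and

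$$s_1+\dots+s_N\ge\sum_i(2N+1-2i)\omega_i.\tag2$$

Adding generic multiples of the other forms to $l_1$, we make $y_1(p_1),\dots,y_1(p_N)$ units. The points $p_1,\dots,p_N$ are a basis of $U=\{b:y(b)\in\mathcal O^N\}$. Let $x_1,\dots,x_N$ be the dual coordinates.

Put $d=s-\sum\omega_i$. Put $d_h=s_h-\sum\omega_i$ for $h>N$, and $d_h=0$ for $h\le N$. Thus $d$, and $d_h$ for $h>N$, are codimensions in $U$. Let $\epsilon_j=d_{j+1}-d_j$ and $\epsilon_\infty=d-\lim d_h$. These numbers are nonnegative with sum $d$. Define

$$I(n)=\sum_{h\le n}(d-d_h)=\sum_j\min(j,n)\epsilon_j,\qquad E(V)=\operatorname{length}\frac{\mathcal L(V)}{V\cap\mathcal O[y]}.$$

The function $E$ increases with $V$.

Finally, the tangent space $T\subset U$ of $S$ at $p=p_h$ is an $\mathcal O$-module. For if $c\in\mathcal O$ and $\delta\Omega_0=0$, the formal curve $\exp(\tau c\delta)p$ solves $\xi\equiv0$, and so lies in the component $S$. Write $U/T\cong\bigoplus\mathcal O/t^{u_i}$ with $u_1\ge\dots\ge u_N$. Then $\sum u_i=d$. Also $u_N=0$, since the residue of $p$ in $U/tU$ is not constant on $S$. Put $u_i=0$ for $i>N$.

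### 4.2 Step 2: reduction to a loss estimate

**Lemma 2** Let $\Gamma$ be a set of odd monomials in $y$ that contains the linear ones, and let $V$ be its span. Let $j=|\Gamma|$. If $e_{n+1}\ge L$ with $n\ge N$, one may instead take $j=\min(|\Gamma|,n)$. Then

$$L\Phi(X)\ge\sum_i(X+N+1-2i)\omega_i+M\sum_{\alpha\in\Gamma}(L-\langle\omega,\alpha\rangle)_++Xd-\operatorname{loss}(\Gamma),$$

where

$$\operatorname{loss}(\Gamma)=ME(V)+\min\{I(j),\ j(u_1+\dots+u_M)\}.$$

*Proof* By (a), the determinant of any subset of the monomials $l^\alpha$, $\alpha\in\Gamma$, at later points has order at most $\sum\langle\omega,\alpha\rangle+E(V)$. Hence

$$\chi_j=\chi_{|\Gamma|}\ge\sum_\Gamma(L-\langle\omega,\alpha\rangle)_+-E(V).$$

Put $\phi=\sum_{i<i'}(\omega_{i'}-\omega_i)$. By (1) and (2), $\operatorname{cd}\xi\ge M\chi_j-\phi-I(j)$.

For the other bound, the condition $\delta U\subset U$ imposes at most $\phi$ linear conditions on a $\mathbb C$-derivation $\delta$. Under it, differentiating $\xi(p_h)\equiv0$ gives $(\delta\xi)(p_h)\in d\xi_{p_h}(U)$ modulo $t^L$. This module is a quotient of $U/T$ with at most $M$ generators, so its length is at most $u_1+\dots+u_M$. Evaluation of $R^M$ at $j$ points modulo $t^L$ has rank $M\chi_j$. Therefore $\operatorname{cd}\xi\ge M\chi_j-\phi-j(u_1+\dots+u_M)$. Add $Xs$ to both bounds. Q.E.D.

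We shall average Lemma 2 over a random $\Gamma$. Suppose that

$$M\,\mathbb E\sum_{\alpha\in\Gamma}\alpha_i=X+N+1-2i\quad(1\le i\le N).\tag3$$

Then the terms in $\omega$ cancel, and

$$\mathbb E\operatorname{loss}\le Xd\quad\Longrightarrow\quad\Phi(X)\ge M\,\mathbb E|\Gamma|.\tag4$$

Since $\omega$ is nondecreasing, it suffices that the initial partial sums of the left side of (3) dominate those of the right side, with equal totals. We may also discard monomials from $\Gamma$ in (3) and in $|\Gamma|$, keeping the original loss.

### 4.3 Step 3: a flag of polynomial spaces

Let $m\ge3$ be odd. Divide the monomials of degree $m$ in $x$ into blocks. Block $(a,j)$ consists of those whose largest exponent is $a$ and is first attained at $x_j$. Order the blocks by decreasing $a$, then by increasing $j$. The *cost* of a block is $\max_{i\ne j}\sum\alpha_i$.

**Lemma 3** Consider a block with $a<m$. Let $C$ be the total cost up to and including it. Let $Y$ be the number of earlier monomials other than pure powers. Then $C\le1+mY/N$. If $m\le N+2$, then $C\le1+mY/(N+1)$, and when $a\le m-2$ one may subtract $(m-2)(N-3)$ from this last bound.

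*Proof* Deleting the $j$-th exponent identifies the block with

$$B_j=\{\beta\in\{0,\dots,a\}^{N-1}:|\beta|=m-a,\ \beta_1,\dots,\beta_{j-1}<a\}.$$

By symmetry, a coordinate required to be less than $a$ has no larger sum than any other coordinate. So the cost is $c_j=c_j(a)=\sum_{B_j}\beta_{N-1}$, which is nonincreasing in $j$.

Put $\Delta_j=a|B_j|-c_j\ge0$ and $\sigma_a=\Delta_N$. For $j\ge2$ we have $\Delta_{j-1}=\sum_{B_j}(a-\beta_1)$. Counting degrees gives $m|B_j|=Nc_j+j\Delta_j-(j-1)\Delta_{j-1}$. Hence

$$mY=N(C-c_j)+(j-1)\Delta_{j-1}+N\sum_{a<a'<m}\sigma_{a'}.\tag5$$

We have $c_1(m-1)=1$. For $a\le m-2$, summing over $\beta\in\{0,\dots,a\}^{N-1}$ with $|\beta|=m-a-1$,

$$c_1(a)=\sum(\beta_1+1)1_{\beta_1<a},\qquad \sigma_{a+1}=\sum(a+1-\beta_1),\qquad c_N(a+1)=\sum\beta_1.$$

So $c_1(a)\le c_1(a+1)+\sigma_{a+1}$, and (5) gives the first bound.

Now let $m\le N+2$. We claim that

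$$(N+1)c_1(a)\le N\sigma_{a+1}\quad(a\le m-2),\tag6$$

$$(j-1)(c_j-\Delta_{j-1})\le c_1-c_j.\tag7$$

For $a=1$, (6) holds termwise. For $a\ge3$ it holds because $\beta_1$ has mean at most $1$. For $a=2$, the entries $0,1,2$ contribute $1-2N,\ 2,\ -N$ to the left side minus the right side. Sum over all coordinates. Every vector with a zero contributes a negative number. The only other vector is $(1,\dots,1)$, when $m=N+2$. It contributes $2N-2$, and is offset by two vectors with one $0$ and one $2$, each contributing $-N-5$.

For (7), write $c_j-\Delta_{j-1}=\sum_{B_j}(\beta_1+\beta_{N-1}-a)$. The part with $\beta_{N-1}<a$ is nonpositive. This holds termwise for $a\le2$, and for $a\ge3$ both coordinates have mean at most $1$ there. The remaining part is at most $c_i-c_{i+1}$ for every $i<j$, by exchanging coordinates $i$ and $N-1$. This proves (7).

By (7),

$$c_1+\dots+c_j+Nc_j\le(j-1)\Delta_{j-1}+(N+1)c_1.$$

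Each earlier level $a'$ costs at most $Nc_1(a')$. So (5) and (6) give $mY+N+1\ge(N+1)C$.

Finally, $\sigma_{m-1}=(N-1)(m-1)-1$, while $c_1(m-2)$ is $N-2$ for $m=3$ and $N$ otherwise. So (6) has surplus at least $(N+1)(m-2)(N-3)$ at $a=m-2$. Q.E.D.

Let $P_k$ be the space of odd polynomials of degree at most $k$.

**Lemma 4** There are nonincreasing functions $C_k\ge0$, vanishing for $j>F_k$, with $C_1=0$ and $E(P_k)\le\sum_jC_k(j)\epsilon_j$. For $k\ge3$ and $j\le F_k$,

$$C_k(j)-C_{k-2}(j)\le1+\frac k{N+\eta}\min(F_k-j,\ D_k-N),\tag8$$

where $\eta=0$ in general and $\eta=1$ if $k\le N+2$. In the latter case

$$C_k(j)\le1+\frac k{N+1}(F_k-j),\tag9$$

and one may subtract $(k-2)(N-3)$ if $j\le F_k-N(N-1)$.

*Proof* Put $z=1-\sum x_i^2-\sum_{i<i'}c_{ii'}x_ix_{i'}$ with generic complex constants. Then $z(p_j)=0$ for $j\le N$. Also $v(z)=0$, because $v(x_1x_2)=0$. So $E(zP_{m-2})=E(P_{m-2})$. Clearly $E(P_1)=0$.

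Over $\mathcal O$, the space $P_m$ is the direct sum of $zP_{m-2}$ and the forms of degree $m$. For a block $B=(a,j)$, let $V_B$ be spanned by $zP_{m-2}$, $B$ and the later blocks. Removing $B$ lowers $E$ by the index between the images of the two lattices in the span of $B$. For a pure power this index is zero, since the coefficient is $f(p_j)$.

For the other blocks put $j_B=N+\dim V_B=F_m-Y$. By (a), the lattice $\mathcal L(V_B)$ is defined over the field of $p_1,\dots,p_{j_B}$, *without reference to $\xi$*. It is therefore integral on the locus $Z$ of $p_{j_B+1}$ over that field. This locus has codimension $d_{j_B+1}$ in $U$. It contains $S$, and hence $p_j$.

At $p_j$ use the coordinates $x_i/x_j$ $(i\ne j)$ with generic weights near $1$, and $z$ with a large weight. The monomials of $B$ then precede all other terms of elements of $V_B$. Lemma 1, applied to a triangular basis, bounds the index by $\operatorname{cost}(B)\,d_{j_B+1}$.

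Define $C_k(j)$ as the total cost of the blocks of degree at most $k$ with $j_B\ge j$. Lemma 3 gives (8), and summing over degrees gives (9) and its refinement. Q.E.D.

Write $F_k^{(n)}$ and $\kappa_k^{(n)}$ for $F_k$ and $\kappa_k$ in $n$ variables.

**Lemma 5** $E(P_k)\le\kappa_kd-\sum_{i<N}u_i\big(F_k^{(N-i+1)}-F_k^{(N-i)}\big)$.

*Proof* In each degree $m$, use instead the blocks $x_j^{m-b}\cdot\{\text{monomials of degree }b\text{ in }x_{j+1},\dots,x_N\}$ with $b<m$. Order them by $j$, then by $b$.

Choose $\Omega_0$-derivations such that the $\delta_ip_j$ form a basis of $T$. Every $f$ with $v(f)\ge0$ becomes an integral power series on $e^{\tau_1\delta_1}\cdots e^{\tau_N\delta_N}p_j$. This is clear for $f$ over $\Omega_0$, and follows in general by linearity. Since $u_N=0$ and $z$ is generic, $dz(T)=\mathcal O$. We may thus solve $z=0$ for one $\tau_i$. It follows that the block part of $f$, a form of degree $b$, is integral on the projection $T'$ of $T\cap\ker dz$ to the coordinates $x_{j+1},\dots,x_N$.

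In $U/tU$, consider the span of the directions belonging to $u_j,\dots,u_N$. The residues of $p_1,\dots,p_{j-1}$ span a complement, being generic points of a variety that spans $U/tU$. So $dz,dx_{j+1},\dots,dx_N$ are independent on that span, and $T'$ has index at most $u_j+\dots+u_N$.

The block $B$ therefore contributes at most $\sum_{i\ge j}u_i\sum_B\alpha_{i+1}$. The total coefficient of $u_i$ is $\kappa_k-\kappa_k^{(N-i)}$, and $\kappa_k^{(n)}=F_k^{(n+1)}-F_k^{(n)}$. Q.E.D.

### 4.4 Step 4: the case $H\le M+N$

We prove $\Phi(H)\ge\min\{MH,\Lambda_{1,r}(H):0\le r\le\min(N,H)\}$. Replace each $e_h$ by $\min(e_h,L)$. Put $\pi_1=3e_1$. For $\iota\ge2$ put $\pi_\iota=e_a+e_b+e_c$, where $a\le b\le c\le a+1$ and $a+b+c=\iota+3$. We first show that

$$s_h\ge Ne_h-\sum_{l<h}(e_h-e_l)+\sum_\iota(e_h-\pi_\iota)_+.\tag{10}$$

The module $\{f\in R:v(f)\ge e_h\}$ has colength $\sum_{l<h}(e_h-e_l)$ and is determined by $p_1,\dots,p_{h-1}$. Filter $R$ first by the gradient at $p_h$ and then by the value there, and let $R_2$ be the final kernel. We estimate the three contributions to the colength.

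* The gradients annihilate the tangent space of the locus of $p_h$ modulo $t^{e_h}$. They contribute at least $Ne_h-s_h$.
* The values contribute at least $(e_h-3e_1)_+$. Use $l^3-3l(p_h)^2l$, where $l$ is a coordinate of order $e_1$.
* The coefficients of $t^{e_a}$ in $f(p_\infty)$, for $f$ of degree at most $m_0/3$ with $v(f)\ge e_a$, span a space of dimension at least $a$ when $a\le H$ and $e_a<L$. By Hopf's lemma, even polynomials give dimension at least $a+b-1$ at order $e_a+e_b$. Requiring an even or an odd factor to vanish at $p_h$ loses at most one dimension: subtract a constant or a multiple of $l$. So $R_2$ gives dimension at least $a+b+c-4=\iota-1$ at each order from $\pi_\iota$ to $e_h-1$. It contributes at least $\sum_{\iota\ge2}(e_h-\pi_\iota)_+$.

This proves (10). Divide all exponents by $L$ and put $G=H+N-M$. By (1),

$$\Phi(H)\ge NH-\sum_h(G+1-2h)(1-e_h)+\sum_{h,\iota}(e_h-\pi_\iota)_+.$$

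If $G\le1$ this is at least $NH=\Lambda_{1,0}$. If $G\ge2H-1$ it is at least $MH$.

Otherwise put $r=\lfloor G/2\rfloor\le N$, $g=\lfloor G^2/4\rfloor$ and $x=H-G/2\ge1$. There are $\lfloor x^2\rfloor$ pairs $(h,\iota)$ with $r<h\le H$ and $\iota\le2h-G-1$. For each pair,

$$(1-e_h)+(e_h-\pi_\iota)_+\ge(1-\pi_\iota)_+.$$

Select total mass $m=\min(\lfloor x^2\rfloor,g/3)$ of these pairs, in order of increasing $\iota$ and allowing a fraction. Then

$$\Phi(H)\ge NH-g+m+\sum_{l\le r}(G+1-2l)e_l-\sum_{\rm selected}\pi_\iota.$$

Here $NH-g+m=\min(MH,\Lambda_{1,r})$. It remains to compare the two sums.

Let $\nu_i$ be the total coefficient of $e_1,\dots,e_i$ in the last sum. Put $n=(3m+G^2/4-g)^{1/2}$, so that $n\le G/2$ and $n\le\sqrt3x$. We claim that

$$\nu_i<3m\quad\Longrightarrow\quad i\le n\ \text{ and }\ \nu_i\ge i(2n-i).$$

This gives $3m-\nu_i\le g-i(G-i)$, and summation by parts finishes the proof.

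Let $i\ge2$ and $y=3(i-1)/2$. All pairs with $\iota\le2y$ are selected, and $y\le x-1$. Since $\sqrt3y\ge i+\frac12$,

$$\nu_i\ge3\big(\lfloor x^2\rfloor-\lfloor(x-y)^2\rfloor\big)\ge3y(2x-y)-\tfrac34\ge i(2\sqrt3x-i).$$

Together with $\nu_i<n^2$, this gives the claim.

For $i=1$ we have $m>\lfloor x\rfloor$, $x\ge3/2$ and $\nu_1=2\lfloor x\rfloor+\min(m,2x-1)$. If $x=3/2$, then $m\le2$ and $(m+3)^2\ge12m+1\ge4n^2$. If $x\ge2$, then $\nu_1\ge\min(m+4,4x-2)\ge2n-1$. Case 1 is proved.

### 4.5 Step 5: the corners with $Mk>N$

The lines $\Lambda_{k,r-1}$ and $\Lambda_{k,r}$ meet at $X_{k,r}=M\kappa_k+2r-N-1$, for $1\le r\le N$. Put

$$Z_k=M\kappa_k-\max_{j\le F_k}(j+MC_k(j)).$$

**Lemma 6** If $M(k-2)\ge2$ and

$$Z_k\ge(N-1)\Big(1+\frac N{M(k+2)}\Big),\tag{11}$$

then $\Phi\ge\Lambda_{k,r}$ at $X_{k,r}$.

*Proof* Let $\Gamma_k$ be the monomials of $P_k$. Let $W_i$ be all monomials of degree $k+2$ in $y_1,\dots,y_i$. For $i<r$ take $\Gamma=\Gamma_k\cup W_i$ with probability $2/(M\kappa(W_i))$, and otherwise take $\Gamma_k$. These probabilities sum to at most $2/(Mk)$, since $\kappa(W_i)=\binom{k+1+i}i$.

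For $i\le N-r$, discard the set $W_i'$ of monomials of degree $k$ in the last $i$ variables with probability $2/(M\kappa(W_i'))$. These probabilities sum to at most $2/(M(k-2))$. Then (3) holds, and

$$M\,\mathbb E|\Gamma|=MF_k+\frac{r(r-1)}{k+2}-\frac{(N-r)(N-r+1)}k=\Lambda_{k,r}(X_{k,r}).$$

The second form of Lemma 1, with $Z=S$, shows that adding $W_i$ raises $E$ by at most $\kappa(W_i)d$. By Lemma 4,

$$\mathbb E\operatorname{loss}\le\Big(M\kappa_k-Z_k+\frac{r(r-1)}{M(k+2)}+2(r-1)\Big)d\le X_{k,r}d.$$

Apply (4). Q.E.D.

The number $\psi_k=(N+1)\kappa_k-kF_k$ is the coefficient of $\tau^k$ in $\tau(1-\tau)^{1-N}(1-\tau^2)^{-2}$. It is nonnegative, and

$$\psi_k\ge kN(N-1)/6\qquad(k,N\ge3).\tag{12}$$

Let $k_0$ be the least odd integer with $k_0\ge3$ and $Mk_0>N$. Then $k_0\le N+2$. For $k=k_0$, use (8) with $\eta=1$, and (9) for $C_{k-2}$. This gives

$$Z_k\ge M\Big(\kappa_k-1-\frac{k(D_k-N)}{N+1}\Big)-F_{k-2}-N\ge\frac{\psi_k-N-1}k.\tag{13}$$

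For $k>k_0$, (8) with $\eta=0$ gives $Z_k\ge Z_{k-2}+M(k-1)-N$. So (11), once true, persists. We verify it in three situations.

* If $N\le\sqrt3M$, then $M\ge2$, $k_0=3$ and $Z_3\ge M\big(\frac{N+2}2+\frac{3N}{N+1}\big)-2N\ge1.35(N-1)$. Thus (11) holds from $k=3$.
* If $N\ge200$, then (12) and (13) give (11) from $k_0$.
* In general $Z_{k_0+2i}\ge M(i^2-1)$. So (11) holds for $k\ge3N/M+6$.

Consecutive corners lie on a common line, and $\Phi$ is affine. This proves case 4. If $N\le\sqrt3M$, Step 4 gives $\Phi\ge\Lambda_{1,N}=\Lambda_{3,0}$ at $M+N$. Interpolating from there proves case 2.

### 4.6 Step 6: the first corner

Assume $N\ge200$ and $N>\sqrt3M$. Let $k$ be the largest odd integer with $Mk\le N$. Put

$$k'=k+2=k_0,\qquad D=D_{k'},\qquad g=Mk'-N\in[1,2M],\qquad \rho=1+g/N.$$

Let $X$ be the point where $MX=\Lambda_{k',0}(X)$. Summing over odd $m\le k$,

$$gX=M\sum(k'-m)D_m,\qquad g(X-F_k)=\sum(N-Mm)D_m.\tag{14}$$

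Put $x=k'/(N+k'-1)$. Since $D_{m-1}/D_m\le x$ for $m\le k'$,

$$\frac XD\le\frac{2.03\rho^2}{gM(1+x)^2}.\tag{15}$$

In particular $X\le0.92D$ and $X<X_{k',1}$.

It suffices to prove $\Phi(X)\ge MX$ when $e_{n+1}\ge L$, where $n=\lceil X\rceil-1\ge N$. Indeed, (b) and interpolation with $0$ or $X_{k',1}$ then settle all $H\le\lceil X\rceil$. Interpolation from $\lceil X\rceil$ and Step 5 settle all larger $H$. Every choice below satisfies (3), or its partial sum version, and has $\mathbb E|\Gamma|=X$. So we need only check $\mathbb E\operatorname{loss}\le Xd$.

**Case A: $k=1$ and $X<10N$.** Here $X=2MN/(3M-N)>M+N$. Put $a=\lceil0.15N\rceil$ and $b=\lceil0.7N\rceil$.

The functions $y_1y_j$ $(j\le a)$ have a unimodular matrix at $p_1,\dots,p_a$. This remains true when a suitable one, $y_1y_{j_0}$, is replaced by $1$. Let $\varphi_j$ be the Lagrange basis of the resulting span, and put

$$W=\{y_1y_jy_l:j\le a,\ j\ne j_0,\ a<l\le a+b\}.$$

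The span $V$ of $\Gamma_1\cup W$ has a basis consisting of $y_1,\dots,y_N$ and the $\varphi_jy_l$ with $j\ge2$. Filter it by the value at $p_1$ and then by the gradients at $p_1,\dots,p_a$. Lemma 1 gives $E(V)\le ad$.

Add $W$ to $\Gamma_1$ with probability $\theta=(X-N)/|W|$. The totals in (3) agree. With $\tau=i/N$, the first $i$ variables need at most the fraction $\tau(2-\tau)$ of the added degree. They receive at least $1/3$, and for $i\ge a$ at least $\min\{1,\frac23+0.47(\tau-0.155)\}$. This is enough.

The expected loss is at most $(N+\theta(X-N+Ma))d$, so we need $X-N+Ma\le|W|$. With $h=X/N\in[1.5,10]$,

$$\frac{X-N+Ma}{aN}\le\frac{h-1}{30}+\frac h{3h-2}<0.66<\frac{|W|}{aN}.$$

**Case B: $N=3M$.** Here $X=F+N$ with $F=F_3$. For $i\le2$ let $W_i=\{y_1^5,\dots,y_i^5\}$. For $i\ge3$ let

$$W_i=\{y_l^{5-e}y_{l+1}^e:l\in\mathbb Z/i,\ 0\le e\le4\},\qquad \kappa(W_i)=25.$$

Add $W=W_i$ to $\Gamma_3$ with probability $2/(M\kappa(W_i))$ for $i<N$, and $(2M+1)/(25M)$ for $i=N$. Then (3) holds, $\mathbb P(W\ne\emptyset)\le0.34$, $\mathbb E|W|=N$ and $M\,\mathbb E\kappa(W)<8M$.

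Use the flag of Lemma 4 with one insertion. First take the values at $p_1,\dots,p_N$, and then the gradients along $z=0$ at those points. These functionals are already surjective over $\mathcal O$ on $P_3$. Next take the quintic part, at cost $\kappa(W)$. Finish with the remaining blocks of $P_3$. The $i$-th gradient block has cost $1$ and $j_B=F+|W|-(i-1)(N-1)$. The quintic block has $j_B\le F-N^2+6N$.

So the coefficient of $\epsilon_j$ in the expected loss is at most

* $F+0.34(N+M)+MN/(N-1)$, if $j>F$;
* $F+M+MN/(N-1)$, if $F-N^2+6N<j\le F$;
* $j+M\max(N,C_3(j))+8M$, otherwise.

Each is at most $F+N$. For the last, $C_3(j)\le N$ when $j>F-N(N-1)$, and for smaller $j$ we use the refined form of (9).

**The remaining cases.** Take $\Gamma_k\cup W_i$ for $i<N$, with the sets and probabilities of Lemma 6. Take $\Gamma_{k'}$ with probability $\theta$, where $M\theta(\kappa_{k'}-\kappa_k)=X-M\kappa_k-N+1$. Otherwise take $\Gamma_k$. Then (3) holds and

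$$0<X-F_k-N\le\theta D\le X.$$

The probabilities of the $W_i$ sum to at most $0.03$, so this is a valid distribution.

**Case C: $g=1$ and $M\le3$.** Here $Mk'=N+1$ and $n\le F_{k'}-N^2$. By the refined form of (9), $\Gamma_{k'}$ has loss at most $(F_{k'}+M-N^2/2)d$. The other choices have loss at most $(|\Gamma|+M+M\kappa(W))d$. Hence

$$\mathbb E\operatorname{loss}\le(X+M+2N-\theta N^2/2)d.$$

By (14), $\theta\ge(D_k-N)/D\ge0.05$, which is enough.

**Case D: all others.** For $\Gamma_{k'}$ use Lemma 5 and the second term of the minimum in the loss, with $j\le X$. For the other choices, average the two terms of the minimum with weights $q$ and $1-q$. Take $q=Mk/(N+1)$ if $k\ge3$, and $q=0$ if $k=1$. By (9),

$$qI(|\Gamma|)+ME(P_k)\le(q|\Gamma|+M1_{k>1})d.$$

The resulting bound is linear in $u_1\ge\dots\ge u_N=0$. So it suffices to test vectors $u$ with $c$ ones followed by zeros. There the bound equals

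$$Ac+B\min(c,M)-\theta M\big(F_{k'}-F_{k'}^{(N-c)}\big),$$

where, with $\bar m=N(N-1)/(Mk')<N$,

$$A=(1-\theta)(qF_k+M1_{k>1})+q\bar m+2(N-1)+\theta M\kappa_{k'},$$

$$B=(1-q)\big((1-\theta)F_k+\bar m\big)+\theta X.$$

We have $X=(1-\theta)F_k+\theta F_{k'}+\bar m$ and $M\kappa_k\le F_k$. Therefore

$$A+B-X\le2N+M+\theta\big((\rho-1)D+X\big).$$

Put $\mu=(F_{k'}-F_{k'}^{(N-M)})/D$. Counting monomials of degree $k'$ alone gives

$$\mu\ge1-\Big(1-\frac M{N+k'-1}\Big)^{k'},\qquad \mu\ge1-(1+\rho/M)^{-M}.$$

Define

$$\gamma=\mu-(\rho-1)-\frac XD-\frac{2N+M}{\theta D}.$$

Since $F_{k'}-F_{k'}^{(N-c)}$ is increasing and concave in $c$, the bound exceeds $Xc$ by at most

$$-\gamma\theta D\min(c,M)+(A-X)(c-M)_+.\tag{16}$$

The following estimates come from (14), (15) and $N\ge200$. We use $\theta D\ge8N$ for $k'=3$, $\theta D\ge N^2/4-N$ for $k'=5$, and $\theta D\ge D_3-N$ for $k'\ge7$.

| Range | $\rho\le$ | $\mu-(\rho-1)\ge$ | $X/D\le$ | $\frac{2N+M}{\theta D}\le$ |
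|---|---|---|---|---|
| $k'=3$, $X\ge10N$ | 1.072 | 0.62 | 0.04 | 0.30 |
| $k'=5$, $N>3M$ | 5/3 | 0.19 | 0.09 | 0.05 |
| $k'\ge7$, $M=1$, $g=2$ | 1.01 | 0.49 | 0.47 | 0.001 |
| $k'\ge7$, $g\le2$, $gM\ge4$ | 1.01 | 0.54 | 0.52 | 0.001 |
| $k'\ge7$, $3\le g\le10$ | 1.05 | 0.50 | 0.38 | 0.001 |
| $k'\ge7$, $g>10$ | 1.4 | 0.15 | 0.07 | 0.001 |

The second row uses the concavity of $1-(1-0.196\rho)^5-(\rho-1)$ on $[1,5/3]$. In every row $\gamma>0$ and $\theta\le0.52$.

Finally, $X=(1-\theta)M\kappa_k+\theta M\kappa_{k'}+N-1$. If $k\ge3$, then $Mk\ge3N/5$, and (12) gives

$$A-X\le2N-(1-\theta)M\Big(\frac{\psi_k}{N+1}-1\Big)<0.$$

If $k=1$, then $A-X\le N$, $c-M\le2M$ and $\gamma\theta D\ge2N$. In both cases (16) is nonpositive. This proves case 3 and completes the proof of the Main Theorem. Q.E.D.

## 5 Conclusion

For the zero true function, we have obtained the main term of the stochastic complexity of the three layered tanh network without biases for all but finitely many sizes. In these sizes the maximum pole is attained in one of two ways. Either the output weights vanish, or the input weights shrink at two consecutive rates along and across a linear subspace. Concentration near a nonlinear variety gives no larger pole.

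The constant $200$ comes from the estimates of Step 6 and has not been optimized. The sizes not covered satisfy $\sqrt3M<N<200$ and $H>M+N$, with $H$ below the bound in case 4. These sizes, the order of the pole, and nonzero true functions are not treated here.
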